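\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{Prob}}
\DeclareMathOperator{\nc}{nc}
\DeclareMathOperator{\spn}{span}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{How Much Non-convexity Can Averaging Hide?\\ Rigidity of ERM and a Sylvester--Gallai Theorem for Mini-batches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dual-free SDCA and its successors tolerate non-convex losses whose average is convex. We ask when such losses exist. For linear predictors on pairwise non-parallel examples, and losses growing more slowly than a quadratic, they never do: a convex average forces every loss to be convex. We then determine, for every dataset, the largest factor by which averaging can reduce non-convexity. It is exactly a covering number for mini-batches that are linearly independent and span no other example. Through a new theorem of Sylvester--Gallai type, we show that this number is within an absolute constant of the density $\Delta=\max_S |S|/\mathrm{rank}(S)$. As a consequence, when the regularizer outweighs the non-convexity of the average, the best known complexity $\tilde O(n+n^{3/4}\sqrt\kappa)$ improves to $\tilde O(n+\sqrt{n\kappa}+n^{3/4}(\kappa\min\{\Delta,\kappa\})^{1/4})$ for these losses.
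\end{abstract}

\section{Introduction}

Let $A_1,\dots,A_n\in\R^{d\times m}$ be nonzero examples, let $\phi_1,\dots,\phi_n:\R^m\to\R$ be losses, and let $\lambda>0$. We study the regularized empirical risk minimization (ERM) problem
\begin{equation}\label{eq:erm}
\min_{w\in\R^d}\Big[P(w):=F(w)+\frac\lambda2\|w\|^2\Big],\qquad F(w):=\frac1n\sum_{i=1}^n\phi_i(A_i^\top w).
\end{equation}
Unless stated otherwise, the losses are \emph{subquadratic}: they are continuous and
\[
\phi_i(x)=o(\|x\|^2)\qquad\text{as }\|x\|\to\infty .
\]
This covers all Lipschitz losses, including the sigmoid, ramp, Cauchy and Tukey losses. For complexity statements we also assume that $\nabla\phi_i$ is $l_i$-Lipschitz with $l_i>0$, and we put $\bar L:=\frac1n\sum_i l_i\|A_i\|^2$ and $\kappa:=\bar L/\lambda$.

We measure the non-convexity of a function $f$ by
\[
\nc(f):=\inf\big\{\rho\ge0:\ f+\tfrac\rho2\|\cdot\|^2\text{ is convex}\big\}\in[0,\infty].
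\]

\subsection{Background}

Shalev-Shwartz \cite{SS15} showed that a dual-free form of SDCA converges linearly whenever $F$ is convex, even if the losses are not. Csiba and Richt\'arik \cite{CR} developed this for the data model \eqref{eq:erm} and arbitrary mini-batching schemes, and \cite{HTT} added adaptive sampling. Non-convex losses raise the dependence on the condition number in these bounds from linear to quadratic. With acceleration, the best general bound is $\tilde O(n+n^{3/4}\sqrt\kappa)$ \cite{SS16,KatX}, against $\tilde O(n+\sqrt{n\kappa})$ for convex losses.

Whether these two penalties are necessary is asked in \cite{SS16}. For unstructured sums under mean-squared smoothness, linear-span methods cannot avoid the factor $n^{3/4}$ \cite{ZG}. Faster rates are known if one \emph{assumes} that the summands have little negative curvature \cite{AY,KatX}.

This literature takes the hypothesis ``non-convex losses, convex average'' as given, and its standard example, shift-and-invert PCA, is quadratic. We know of no study of which losses and data satisfy the hypothesis. Two structural results are close. Griewank and Toint \cite{GT} asked when a convex partially separable function has a convex decomposition. Gagneux et al.\ \cite{GMSG} showed that a convex ReLU network with one hidden layer can be written as an input-convex network. For piecewise linear summands the obstruction is local, since kinks in different directions cannot cancel. Smooth negative curvature, in contrast, can be cancelled on arbitrarily large bounded sets.

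\subsection{Contributions}

Take $m=1$ and pairwise non-parallel examples. The second condition can always be arranged by merging parallel examples into one, which leaves $F$ unchanged and does not increase $\kappa$. Define
\begin{equation}\label{eq:N}
N:=\frac1n\sum_{i=1}^n\nc(\phi_i)A_iA_i^\top,\qquad
\Delta:=\max_{\emptyset\ne S\subseteq[n]}\frac{|S|}{\dim\spn\{A_i:i\in S\}} .
\end{equation}
The bound $\nc(F)\le\|N\|$ is immediate. It would be attained if all losses reached their most negative curvature at one point. Our main result is the reverse inequality:
\begin{equation}\label{eq:headline}
\frac{\|N\|}{500\,\Delta}\ \le\ \nc(F)\ \le\ \|N\| .
\end{equation}
It needs no assumption on the angles, conditioning or distribution of the data. In particular, \emph{a convex average forces convex losses}, so for subquadratic losses the non-convex theorem of \cite{CR} covers no instance beyond its convex theorem.

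We also find the \emph{exact} constant for every dataset, in the worst case over linear changes of features. It is the least value of $\max_i1/p_i$ over mini-batching schemes whose batches are \emph{free}, meaning that they are linearly independent and span no other example. Here $p_i$ is the probability that example $i$ is in the batch.

The main work is to show that this constant is $O(\Delta)$. The existence of a free pair in rank three is the Sylvester--Gallai theorem. Larger free sets are known as elementary flats, and their existence is studied in \cite{Hansen,BE,BDWY,DSW,GK}. We need free sets that \emph{cover all examples evenly}. We prove that they do so as efficiently, up to a constant, as arbitrary independent sets. To our knowledge this is new.

Finally, non-convex losses do become possible if one asks only that $\nc(F)\le\lambda/2$. In this regime \eqref{eq:headline} supplies the curvature bound that earlier work had to assume. With importance sampling, dual-free SDCA then needs $\tilde O(n+\Delta\kappa)$ steps. Its accelerated version attains the convex rate $\tilde O(n+\sqrt{n\kappa})$ whenever $\Delta=O(1)$ or $\kappa\ge\Delta n$.

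\section{Algorithm}\label{sec:alg}

Let $V_i$ be the range of $A_i$. For $S\subseteq[n]$ put
\[
V_S:=\sum_{i\in S}V_i,\qquad F_S(w):=\frac1n\sum_{i\in S}\phi_i(A_i^\top w).
\]
We call $S$ a \emph{flat} if $V_j\cap V_S=\{0\}$ for every $j\notin S$.

\emph{Except in Theorem~\ref{thm:inherit} and Corollary~\ref{cor:rigid}, we assume from now on that $m=1$ and that the examples are pairwise non-parallel.} A free set is then a linearly independent flat. The empty set and all singletons are free.

A sampling $\hat S$ is a random subset of $[n]$, and $p_i:=\Prob(i\in\hat S)$. Define
\begin{equation}\label{eq:chi}
\chi:=\min_{\hat S\text{ always free}}\ \max_i\frac1{p_i}
=\max\Big\{\sum_{i=1}^n y_i:\ y\ge0,\ \sum_{i\in S}y_i\le1\text{ for all free }S\Big\}.
\end{equation}
The two expressions agree by linear programming duality.

We bound $\chi$ by constructing a random free batch. Free sets are invariant under injective linear maps and rescaling of examples, so we may first whiten the data. The next lemma is a known form of radial isotropy \cite{Barthe,Forster}; we include its short proof.

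\begin{lemma}\label{lem:white}
For every $b>\Delta$ there is a linear map $T$, injective on $V_{[n]}$, such that the unit vectors $u_i:=TA_i/\|TA_i\|$ satisfy $\sum_iu_iu_i^\top\preceq bI$.
\end{lemma}

Algorithm~\ref{alg:free} passes over the examples once. With $S_t$ denoting the batch after step $t$, it monitors the matrix
\begin{equation}\label{eq:W}
W_t:=I-\lim_{M\to\infty}\Big(I+M\sum_{s\in S_t}u_su_s^\top+2p\sum_{s>t}u_su_s^\top\Big)^{-1}.
\end{equation}
The limit exists by monotonicity. Without the last sum, $W_t$ would be the orthogonal projector onto the span of the batch. That sum accounts in advance for the examples still to come.

\begin{algorithm}
\caption{Free Sampling}\label{alg:free}
\begin{algorithmic}
\State \textbf{Parameters:} $b$ and $u_1,\dots,u_n$ from Lemma~\ref{lem:white}, in any order; $p=1/(250b)$
\State \textbf{Initialization:} $S_0=\emptyset$
\For{$t=1,\dots,n$}
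\State Call $t$ \emph{eligible} if $S_{t-1}\cup\{t\}$ is free and $u_t^\top W_{t-1}u_t\le1/12$
\State If $t$ is eligible, toss a fresh coin and with probability $p$ set $S_t=S_{t-1}\cup\{t\}$
\State In all other cases set $S_t=S_{t-1}$
\EndFor
\end{algorithmic}
\end{algorithm}

The difficulty is that accepting one example can make many later examples ineligible. We will show that the average damage is only $O(b)$.

\section{Main Results}

For a symmetric matrix $H$ write $q_H(w):=\frac12w^\top Hw$.

\subsection{Convex averages}

\begin{theorem}\label{thm:inherit}
Let $m\ge1$ be arbitrary. If $F+q_H$ is convex, then $F_S+q_H$ is convex for every flat $S$.
\end{theorem}

\begin{corollary}\label{cor:rigid}
Let $m\ge1$ be arbitrary. The following are equivalent:
\begin{enumerate}
\item[(i)] $V_i\cap V_j=\{0\}$ whenever $i\ne j$;
\item[(ii)] for all subquadratic losses, convexity of $F$ implies convexity of every $w\mapsto\phi_i(A_i^\top w)$.
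\end{enumerate}
\end{corollary}

Condition (i) holds for generic data when $2m\le d$. It also holds for multiclass models $A_i=a_i\otimes I_m$ with non-parallel $a_i$.

For $m=1$, Theorem~\ref{thm:inherit} has a converse. Up to an arbitrarily small error, it lists all the restrictions that subquadratic growth places on the losses in a bounded region.

\begin{theorem}\label{thm:converse}
Let $\phi_i\in C^2(\R)$ satisfy $|\phi_i''|\le l_i$; they need not be subquadratic. Suppose that $F_S+q_H$ is convex for every flat $S$. Then for all $R,\eta>0$ there are Lipschitz losses $\tilde\phi_i\in C^2(\R)$, with $|\tilde\phi_i''|\le l_i$ and $\tilde\phi_i=\phi_i$ on $[-R,R]$, whose average $\tilde F$ makes $\tilde F+q_{H+\eta I}$ convex.
\end{theorem}

\subsection{Nearly convex averages}

\begin{theorem}\label{thm:reverse}
If $F+q_H$ is convex, then every $\nc(\phi_i)$ is finite and
\[
N\preceq\chi H .
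\]
The constant is optimal for every dataset. That is, for each $\chi'<\chi$ there are $H\succ0$ and smooth Lipschitz losses such that $F+q_H$ is convex and $N\not\preceq\chi'H$.
\end{theorem}

A linear change of features turns the extremal $H$ into a multiple of the identity.

\begin{theorem}\label{thm:sg}
For every order of the examples and every $k\in[n]$, Algorithm~\ref{alg:free} satisfies $\E|S_k|\ge k/(500b)$. Moreover, every finite set of pairwise non-parallel nonzero real vectors satisfies
\[
\Delta\le\chi\le500\,\Delta .
\]
\end{theorem}

Taking $H=\nc(F)I$ gives \eqref{eq:headline}. Theorem~\ref{thm:sg} does not follow from the axioms of linear independence alone. For the $n=2^d-1$ nonzero vectors of $\mathbb F_2^d$ no pair is free, so $\chi=n$ while $\Delta=n/d$.

\subsection{Complexity}

Dual-free SDCA (dfSDCA) \cite{SS15,CR} maintains $w=\frac1{\lambda n}\sum_iA_i\alpha_i$. Each step draws a batch from a sampling $\hat S$ and, for all $i$ in the batch simultaneously, sets
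\[
\alpha_i\leftarrow\alpha_i-\theta p_i^{-1}\big(\alpha_i+\phi_i'(A_i^\top w)\big).
\]
This sampling is arbitrary, subject to $p_i>0$; free batches enter only the analysis. As in \cite{CR}, let $v_i$ satisfy $\E\|\sum_{i\in\hat S}A_ih_i\|^2\le\sum_ip_iv_ih_i^2$ for all $h\in\R^n$.

Assume that $\mu:=\lambda-\nc(F)>0$. Let $w^*$ minimize $P$, and put $\alpha_i^*:=-\phi_i'(A_i^\top w^*)$ and
\[
\nu:=\min\{500\Delta\nc(F),\bar L\},\qquad\Gamma:=1+\frac{2\nu}\mu .
\]
We track the potential
\[
D^{(t)}:=\frac\lambda2\|w^{(t)}-w^*\|^2+\frac1{2\Gamma n}\sum_{i=1}^n\frac{(\alpha_i^{(t)}-\alpha_i^*)^2}{l_i}.
\]

\begin{theorem}\label{thm:sdca}
If $0<\theta\le\min_i p_in\lambda/(\Gamma l_iv_i+n\lambda)$, then $\E D^{(t)}\le e^{-\theta\mu t/\lambda}D^{(0)}$. For the largest such $\theta$,
\[
T\ge\frac\lambda\mu\max_i\Big(\frac1{p_i}+\frac{\Gamma l_iv_i}{\lambda p_in}\Big)\log\frac{(1+\kappa)D^{(0)}}\epsilon
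\quad\Longrightarrow\quad\E[P(w^{(T)})-P(w^*)]\le\epsilon .
\]
\end{theorem}

If $F$ is convex, then $\Gamma=1$ and $\mu=\lambda$, and this is the rate that \cite{CR} obtains for convex losses.

\begin{corollary}\label{cor:acc}
If $\nc(F)\le\lambda/2$, then the expected optimality gap can be reduced by a factor $\epsilon\in(0,1/2]$ using
\[
O\Big(\big(n+\sqrt{n\kappa}+n^{3/4}(\kappa\min\{\Delta,\kappa\})^{1/4}\big)\log(2+\kappa)\log\frac1\epsilon\Big)
\]
evaluations of loss derivatives, with $O(d)$ arithmetic operations per evaluation.
\end{corollary}

For instance, if $\Delta=O(1)$ and $\kappa=n$, this is $\tilde O(n)$, whereas the general bound is $\tilde O(n^{5/4})$. We do not claim that Corollary~\ref{cor:acc} is an optimal oracle bound.

\section{Examples}

\paragraph{General position.} Let $n>d\ge2$, and suppose that any $d$ examples are independent. The free sets are those of size at most $d-1$, so $\chi=n/(d-1)$ and $\Delta=n/d$. Suppose that all losses have the same non-convexity $\delta$, as happens for the sigmoid or Tukey loss with any labels, and put $\Sigma=\frac1n\sum_iA_iA_i^\top$. Then $P$ is convex if $\lambda\ge\delta\|\Sigma\|$, and only if $\lambda\ge\frac{d-1}n\delta\|\Sigma\|$. The case $d=2$ shows that the constant $500$, which we have not optimized, cannot be lowered below $2$.

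\paragraph{Sparse data.} If each feature is nonzero in at most $\omega$ examples, then $\Delta\le\omega$. Indeed, from any set of examples, repeatedly pick one, choose one of its nonzero features, and discard all examples having that feature. The picked examples form a triangular system, and they are at least a $1/\omega$ fraction of the set.

\paragraph{Noisy labels.} Let $\ell$ be a convex Lipschitz margin loss, and let labels be flipped with probability $\pi<1/2$. The corrected loss $\tilde\ell(t)=((1-\pi)\ell(t)-\pi\ell(-t))/(1-2\pi)$ of \cite{NDRT} gives an empirical risk whose expectation is convex. By Corollary~\ref{cor:rigid}, the empirical risk itself is non-convex at every sample size unless $\tilde\ell$ is convex.

\paragraph{Limits of the results.} The growth condition is sharp, because $x^2+y^2-\frac12(x+y)^2$ is convex. If $\phi_i(t)=c_it^2/2+o(t^2)$, Theorems~\ref{thm:inherit} and~\ref{thm:reverse} still apply after the quadratic parts are moved into $H$. We also use convexity on all of $\R^d$. The results do not restrict models that have only local or restricted convexity, such as those in \cite{MBM,QX}.

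\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:inherit} and Corollary~\ref{cor:rigid}}

Ridge functions are classically separated by differentiating along directions in which some of them are constant \cite{DS}. We average along such directions instead, which preserves convexity.

Fix $w,h\in\R^d$, and write $\partial^2f(w):=f(w+h)+f(w-h)-2f(w)$ and $f_i(w):=\phi_i(A_i^\top w)$. Let $Z$ be a standard Gaussian vector in $V_S^\perp$, and let $R\ge1$. Translation by $RZ$ changes neither $F_S$ nor $\partial^2q_H$. Hence
\begin{equation}\label{eq:avg}
0\le\E\,\partial^2(F+q_H)(w+RZ)=\partial^2(F_S+q_H)(w)+\frac1n\sum_{j\notin S}\E\,\partial^2f_j(w+RZ).
\end{equation}

Let $j\notin S$. Since $V_j\cap V_S=\{0\}$, we have $V_j^\perp+V_S^\perp=\R^d$. So some $h_j\in V_S^\perp$ satisfies $A_j^\top h_j=A_j^\top h$. Shifting the Gaussian density by $\pm h_j/R$ gives
\[
\E\,\partial^2f_j(w+RZ)=\E\big[f_j(w+RZ)K_R\big],\qquad
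K_R:=2e^{-\|h_j\|^2/(2R^2)}\cosh\big(h_j^\top Z/R\big)-2 .
\]
We have $-\|h_j\|^2\le R^2K_R\le2\cosh(h_j^\top Z)$. By subquadratic growth, $R^{-2}|f_j(w+RZ)|$ tends to zero as $R\to\infty$ and is bounded by a constant times $1+\|Z\|^2$. By dominated convergence, the last sum in \eqref{eq:avg} tends to zero. Thus $F_S+q_H$ is midpoint convex. Being continuous, it is convex.

Under (i) all singletons are flats, so (ii) follows with $H=0$. If $0\ne x\in V_i\cap V_j$ with $i\ne j$, choose $f_i(w)=-f_j(w)=\sin(x^\top w)$ and let the other losses vanish. Then $F=0$, and (ii) fails.\qed

\subsection{Proof of Theorem~\ref{thm:converse}}

Let $r$ be random, with $\log r$ uniform on $[\log R,\log R+M]$. Define $\tilde\phi_i$ by
\[
\tilde\phi_i''(t)=\phi_i''(t)\Prob(|t|\le r),\qquad\tilde\phi_i(0)=\phi_i(0),\qquad\tilde\phi_i'(0)=\phi_i'(0).
\]
It equals $\phi_i$ on $[-R,R]$, and it is Lipschitz because its second derivative has compact support. With $S(w,r):=\{i:|A_i^\top w|\le r\}$,
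\[
\nabla^2\tilde F(w)+H=\E\big[\nabla^2F_{S(w,r)}(w)+H\big].
\]

There is $C>1$, depending only on the data, such that whenever $A_j\in V_S$, the vector $A_j$ is a combination of $(A_i)_{i\in S}$ with coefficients of $\ell_1$-norm at most $C$. So $S(w,r)$ is a flat unless $r<|A_j^\top w|\le Cr$ for some $j$. This exception has probability at most $n\log C/M$.

The matrix inside the expectation is positive semidefinite for a flat. It is always $\succeq-\bar LI$, because the empty flat gives $H\succeq0$. It suffices to take $M=\bar Ln\log C/\eta$.\qed

\subsection{Proof of Theorem~\ref{thm:reverse}}

\paragraph{The inequality.} Let $S$ be free. By Theorem~\ref{thm:inherit}, $F_S+q_H$ is convex. Convolving with an isotropic Gaussian of variance $\sigma^2$ preserves convexity, adds a constant to $q_H$, and replaces each $\phi_i$ by a smooth subquadratic function $\phi_i^\sigma$. By linear independence, the numbers $t_i=A_i^\top w$, $i\in S$, can be chosen arbitrarily. Hence for all $x$ and all $(t_i)_{i\in S}$,
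\[
x^\top Hx+\frac1n\sum_{i\in S}(\phi_i^\sigma)''(t_i)(A_i^\top x)^2\ge0 .
\]
Subquadratic growth forces $\inf(\phi_i^\sigma)''\le0$, so this infimum equals $-\nc(\phi_i^\sigma)$. Pointwise limits of convex functions are convex, so $\nc(\phi_i)\le\liminf_{\sigma\to0}\nc(\phi_i^\sigma)$. Minimizing over each $t_i$ and letting $\sigma\to0$, we find that $\nc(\phi_i)<\infty$ for $i\in S$ and
\[
\frac1n\sum_{i\in S}\nc(\phi_i)A_iA_i^\top\preceq H .
\]
Taking the expectation over an optimal sampling in \eqref{eq:chi} gives $N/\chi\preceq H$.

\paragraph{Optimality.} Let $y$ attain the maximum in \eqref{eq:chi}. Choose a unit vector $x$ orthogonal to no example. Rescaling an example can be absorbed into its loss without changing $N$, so assume that $A_i^\top x=1$ for all $i$.

Choose $t_1,\dots,t_n$ so that $\sum_i\gamma_it_i\ne0$ for every minimal dependence $\sum_i\gamma_iA_i=0$. Up to scaling there are finitely many such dependences. If the intervals $J_i$ centered at $t_i$ are short enough, then
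\[
S(w):=\{i:A_i^\top w\in J_i\}
\]
is independent for every $w$. There is also $R$, independent of $w$, such that $|A_j^\top w|\le R$ whenever $A_j\in V_{S(w)}$.

Take smooth compactly supported functions $c_i$ with
\[
\min c_i=-y_i,\qquad c_i\ge0\text{ outside }J_i,\qquad c_i\ge\chi\text{ on }[-R,R]\setminus J_i,
\]
and let $\phi_i''=nc_i$. These losses are Lipschitz, and $x^\top Nx=\sum_iy_i=\chi$.

Consider $x^\top\nabla^2F(w)x=\sum_ic_i(A_i^\top w)$. If $S(w)$ is free, this is at least $-1$. Otherwise some $j\notin S(w)$ has $A_j\in V_{S(w)}$. That index contributes at least $\chi$, so the sum is nonnegative.

Let $K:=\sup_w\|\nabla^2F(w)\|<\infty$. For $\eta>0$ set
\[
H=(1+\eta)xx^\top+(K+K^2/\eta)(I-xx^\top).
\]
At $sx+z$ with $z\perp x$, the quadratic form of $\nabla^2F(w)+H$ is at least
\[
\eta s^2-2K|s|\|z\|+K^2\|z\|^2/\eta\ge0 .
\]
So $F+q_H$ is convex, while $x^\top Nx/x^\top Hx=\chi/(1+\eta)$. Take $\eta$ small enough.\qed

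\subsection{Proof of Lemma~\ref{lem:white}}

Assume that the examples span $\R^d$. By Edmonds' theorem \cite{Edmonds}, a vector $x\ge0$ with $\sum_{i\in S}x_i\le\dim V_S$ for all $S$ is a convex combination of indicator vectors of independent sets. Apply this to $(1/\Delta,\dots,1/\Delta)$ and extend the independent sets to bases. We obtain a convex combination $x$ of indicator vectors of bases, with $x_i\ge1/\Delta$ for all $i$.

Let $G(s):=\sum_ie^{s_i}A_iA_i^\top$. For every basis $B$, the function $\log\det G(s)-\sum_{i\in B}s_i$ is bounded below. Hence so is the smooth function $\log\det G(s)-x^\top s$, and its gradient therefore takes arbitrarily small values. Its partial derivatives are $\tau_i-x_i$, where $\tau_i:=e^{s_i}A_i^\top G(s)^{-1}A_i$. So for some $s$ all $\tau_i$ are at least $1/b$. With $T=G(s)^{-1/2}$ we have $\sum_i\tau_iu_iu_i^\top=I$, which proves the claim.\qed

\subsection{Proof of Theorem~\ref{thm:sg}}

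Whitening a configuration and then finding a correlated pair in each dependent triple is an idea from \cite{DSW3}. The supermartingale below is modelled on the online barrier argument of \cite{CMP}. The labelling argument in Step 3 is what lets us apply these ideas while the batch grows.

Time $t$ refers to the state after step $t$. Let $\Pi_t$ be the orthogonal projector onto $U_t:=\spn\{u_s:s\in S_t\}$, and let $Q_t:=I-\Pi_t$.

\begin{lemma}\label{lem:super}
We have $W_t\succeq\Pi_t$ and $W_0\preceq2pbI$. For each fixed $x$, the sequence $x^\top W_tx$ is a nonnegative supermartingale.
\end{lemma}

\begin{proof}
Dropping the last sum in \eqref{eq:W} gives the first inequality. The second follows from $I-(I+X)^{-1}\preceq X$ for $X\succeq0$.

Condition on the first $t-1$ steps, and put
\[
C:=\lim_{M\to\infty}\Big(I+M\sum_{s\in S_{t-1}}u_su_s^\top+2p\sum_{s>t}u_su_s^\top\Big)^{-1},\qquad g:=Cu_t,\qquad\sigma:=u_t^\top Cu_t\le1 .
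\]
By the Sherman--Morrison formula,
\[
W_{t-1}=I-C+\frac{2p}{1+2p\sigma}gg^\top .
\]
If $t$ is not accepted, then $W_t=I-C\preceq W_{t-1}$. If $t$ is eligible, then $\sigma\ge1-u_t^\top W_{t-1}u_t\ge11/12$, and acceptance gives $W_t=I-C+gg^\top/\sigma$. Since $p\le1/250$, we have $p/\sigma\le2p/(1+2p\sigma)$. So the conditional expectation of $W_t$ is $\preceq W_{t-1}$.
\end{proof}

We use three notions.
\begin{itemize}
\item An index $e$ is \emph{heavy} at time $t$ if $\|\Pi_tu_e\|^2>1/6$, and \emph{light} otherwise. Heavy indices stay heavy, and members of $S_t$ are heavy.
\item Distinct indices $e,f$ are \emph{neighbours} if $|u_e^\top u_f|\ge1/4$. Since $\sum_f(u_e^\top u_f)^2\le b$, every index has at most $16b$ neighbours.
\item Distinct indices $e,f\notin S_t$ are \emph{mates} at time $t$ if $Q_tu_e$ and $Q_tu_f$ are parallel. Both vectors are nonzero, because $S_t$ is a flat.
\end{itemize}
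The set $S_{t-1}\cup\{t\}$ is free exactly when $t$ has no mate at time $t-1$. So an index with a mate is never accepted, and mates remain mates. At time $0$ there are no mates.

\begin{lemma}\label{lem:triple}
If three distinct indices are light at time $t$ and their vectors $Q_tu_e$ are linearly dependent, then two of them are neighbours.
\end{lemma}

\begin{proof}
There is a combination $z=\sum_ex_eu_e$ of the three vectors with $\sum_ex_e^2=1$ and $z=\Pi_tz$. By Cauchy--Schwarz, $\|z\|^2\le\sum_e\|\Pi_tu_e\|^2\le1/2$. If no two were neighbours, Gershgorin's theorem applied to their Gram matrix would give $\|z\|^2>1/2$.
\end{proof}

Fix $k$. We show that the expected number of ineligible indices in $[k]$ is at most $116pbk$.

\paragraph{Step 1: the easy cases.} By Lemma~\ref{lem:super} and Markov's inequality, each index fails the test $u_t^\top W_{t-1}u_t\le1/12$ with probability at most $24pb$. Every other ineligible index in $[k]$ has a mate at time $k$.

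The number of heavy indices in $[n]$ at time $k$ is at most
\[
6\sum_f\|\Pi_ku_f\|^2\le6b|S_k|,
\]
and $\E|S_k|\le pk$. Next, consider light indices that have mates, all of which are heavy. Each is the only light member of a class of mutual mates that contains a heavy index. So there are at most as many of them as there are heavy indices.

These cases contribute at most $(24+6+6)pbk=36pbk$ in expectation. It remains to bound the number $X$ of indices $e\le k$ that are light and have a light mate at time $k$.

\paragraph{Step 2: threatened indices.} Let $t\le k$ be eligible, and consider the state at time $t-1$. Then $t$ is light and has no mate. Partition the light indices $f\in[n]\setminus\{t\}$ into \emph{groups}, according to the two-dimensional space
\[
\spn\{Q_{t-1}u_t,\ Q_{t-1}u_f\}.
\]
Let $K_t$ be the set of indices $e\le k$ that lie in a group of size at least two and have no light mate. For ineligible $t$ put $K_t=\emptyset$. If $e\in K_t$ and $f\ne e$ lies in the same group, then $Q_{t-1}u_e$ and $Q_{t-1}u_f$ span the plane of that group. Thus
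\begin{equation}\label{eq:line}
u_t\in\spn\{u_e,u_f\}+U_{t-1}.
\end{equation}

Suppose that $e$ is counted by $X$. Let $t$ be the first time at which $e$ has a light mate, say $f$. At time $t-1$ both were light, and $e$ had no light mate. So $t$ was accepted, and $e,f$ lay in one group. Hence $e\in K_t$. Since $K_t$ is determined before the coin of step $t$ is tossed,
\begin{equation}\label{eq:X}
\E X\le p\,\E\sum_{t\le k}|K_t| .
\end{equation}

\paragraph{Step 3: labels.} For the analysis only, we attach labels to ordered pairs of indices. At each eligible step $t\le k$, before the coin is tossed, every $e\in K_t$ that is not a neighbour of $t$ looks for an index $f\ne e$ in its group such that
\begin{itemize}
\item $f$ is not a neighbour of $t$, and
\item all labels already on $(e,f)$, if any, are indices that are now heavy.
\end{itemize}
If such an $f$ exists, $e$ attaches the label $t$ to the pair $(e,f)$ with the smallest such $f$.

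\emph{The expected number of labels is at most $32bk$.} By Lemma~\ref{lem:triple} applied to $t,e,f$, a labelled pair consists of neighbours. As $e\le k$, all labelled pairs lie in a fixed set of at most $16bk$ pairs. When label $t$ is attached, $u_t^\top W_{t-1}u_t\le1/12$. For $t$ to become heavy, the supermartingale $(u_t^\top W_su_t)_{s\ge t-1}$ must exceed $1/6$. By the maximal inequality for nonnegative supermartingales, this has conditional probability at most $1/2$. So each label on a pair is followed by another with conditional probability at most $1/2$, and a pair receives at most two labels in expectation.

\emph{At each step, at most $48b$ members of $K_t$ attach no label.} Consider one group, with $r$ members that are neighbours of $t$ and $s$ members that are not. We claim that at most $3r$ of its members belong to $K_t$ and attach no label. This is clear unless some $e\in K_t$ in the group is not a neighbour of $t$ and finds no suitable $f$.

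In that case, for each of the other $s-1$ non-neighbours $f$ in the group, the pair $(e,f)$ carries a light label $t_f<t$. These labels are distinct, since $e$ attaches at most one label per step. By the labelling rule, $t_f$ differs from $e$ and is not a neighbour of $e$. Relation \eqref{eq:line} at step $t_f$ gives
\[
u_{t_f}\in\spn\{u_e,u_f\}+U_{t-1},
\]
so $t_f$ belongs to the present group. Lemma~\ref{lem:triple}, applied to $t,e,t_f$, now shows that $t_f$ is a neighbour of $t$. Therefore $r\ge s-1$. Since also $r+s\ge2$, we have $r\ge1$, and the whole group has size at most $2r+1\le3r$. This proves the claim. The groups are disjoint and $t$ has at most $16b$ neighbours, which gives the bound $48b$.

The two bounds give $\E\sum_{t\le k}|K_t|\le80bk$. By \eqref{eq:X}, $\E X\le80pbk$.

\paragraph{Step 4: conclusion.} The expected number of ineligible indices in $[k]$ is at most $116pbk<k/2$. Each eligible index is accepted with probability $p$, so
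\[
\E|S_k|\ge\frac{pk}2=\frac k{500b}.
\]

Let $y$ attain the maximum in \eqref{eq:chi}, and order the examples so that $y_1\ge\dots\ge y_n\ge y_{n+1}:=0$. Since $S_n$ is free and $S_k=S_n\cap[k]$,
\[
1\ge\E\sum_{i\in S_n}y_i=\sum_{k=1}^n(y_k-y_{k+1})\E|S_k|\ge\frac1{500b}\sum_{k=1}^ny_k=\frac\chi{500b}.
\]
Letting $b\downarrow\Delta$ gives $\chi\le500\Delta$.

Conversely, an optimal sampling in \eqref{eq:chi} satisfies $|S|/\chi\le\E|\hat S\cap S|\le\dim V_S$ for every $S$. Hence $\Delta\le\chi$.\qed

\subsection{Proof of Theorem~\ref{thm:sdca}}

By \eqref{eq:headline} and $\nc(\phi_i)\le l_i$, we have $\|N\|\le\nu$. Given this bound, the argument follows \cite{CR}, with negative curvature treated separately as in \cite{AY}.

Let $(w,\alpha)$ be the current state, and let a superscript $+$ denote the next one. Put
\begin{gather*}
x=w-w^*,\qquad C_i=(\alpha_i-\alpha_i^*)^2,\\
z_i=\alpha_i+\phi_i'(A_i^\top w),\qquad g_i=\phi_i'(A_i^\top w)-\phi_i'(A_i^\top w^*).
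\end{gather*}
Lemma 3 of \cite{CR}, which uses no convexity, states that
\begin{align*}
\E[C_i-C_i^+]&=\theta\big(C_i-g_i^2+(1-\theta/p_i)z_i^2\big),\\
\E\big[\|x\|^2-\|x^+\|^2\big]&\ge\frac{2\theta}\lambda x^\top\nabla P(w)-\frac{\theta^2}{n^2\lambda^2}\sum_i\frac{v_i}{p_i}z_i^2 .
\end{align*}

Write $g_i=s_iA_i^\top x$ with $-\nc(\phi_i)\le s_i\le l_i$. Then $s_i^2/l_i\le|s_i|\le s_i+2\nc(\phi_i)$. Since $x^\top\nabla P(w)\ge\mu\|x\|^2$,
\[
\frac1n\sum_i\frac{g_i^2}{l_i}\le x^\top\nabla P(w)-\lambda\|x\|^2+2x^\top Nx\le\Gamma\,x^\top\nabla P(w).
\]
In the resulting lower bound on $\E[D-D^+]$, the coefficient of $z_i^2$ is
\[
\frac\theta{2n}\Big(\frac{1-\theta/p_i}{\Gamma l_i}-\frac{\theta v_i}{n\lambda p_i}\Big),
\]
which is nonnegative by the choice of $\theta$. Hence
\[
\E[D-D^+]\ge\theta\Big(\frac1{2\Gamma n}\sum_i\frac{C_i}{l_i}+\frac12x^\top\nabla P(w)\Big)\ge\frac{\theta\mu}\lambda D .
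\]
Iterating proves the first claim. The second follows from $P(w)-P(w^*)\le\frac{\bar L+\lambda}2\|x\|^2\le(1+\kappa)D$.\qed

\subsection{Proof of Corollary~\ref{cor:acc}}

We use the accelerated approximate proximal point theorem of \cite{FGKS}. Let $P$ be $\mu$-strongly convex and let $\gamma\ge2\mu$. Suppose that, for any $y$, a routine started at $y$ reduces the expected gap of $P_y(w):=P(w)+\frac\gamma2\|w-y\|^2$ by a prescribed factor, polynomial in $\gamma/\mu$. Then $O(\sqrt{\gamma/\mu}\log(1/\epsilon))$ calls reduce the expected gap of $P$ by the factor $\epsilon$.

Take
\[
\gamma=2\lambda+\bar L/n+\sqrt{\bar L\nu/n}.
\]
After a translation of $w$, minimizing $P_y$ is an instance of \eqref{eq:erm} with shifted losses. It has the same $\nu$, and its other parameters are $\lambda'=\lambda+\gamma$, $\mu'=\mu+\gamma\ge\lambda'/2$ and $\Gamma'\le1+2\nu/\gamma$. Sample one example per step, so that $v_i=\|A_i\|^2$, with $p_i$ proportional to $n\lambda'+\Gamma'l_iv_i$. Then
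\[
1/\theta=n+\Gamma'\bar L/\lambda'\le n+\bar L/\gamma+2\nu\bar L/\gamma^2\le4n .
\]

Initialize $\alpha_i=-\phi_i'(A_i^\top y)$, and let $w_y^*$ minimize $P_y$. Smoothness gives $|\alpha_i-\alpha_i^*|\le l_i\|A_i\|\|y-w_y^*\|$, and hence $\|w^{(0)}-w_y^*\|\le(\bar L/\lambda')\|y-w_y^*\|$. Therefore
\[
D^{(0)}\le\tfrac12\big(\bar L^2/\lambda'+\bar L\big)\|y-w_y^*\|^2\le2(\kappa^2+\kappa)\big(P_y(y)-P_y(w_y^*)\big).
\]
Since $\gamma/\mu=O(1+\kappa)$, Theorem~\ref{thm:sdca} shows that each call takes $O(n\log(2+\kappa))$ steps. Finally, $\mu\ge\lambda/2$ and $\nu/\lambda\le\min\{250\Delta,\kappa\}$, so
\[
n\sqrt{\gamma/\mu}=O\big(n+\sqrt{n\kappa}+n^{3/4}(\kappa\min\{\Delta,\kappa\})^{1/4}\big).
\]
This proves the corollary.\qed

\end{document}
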